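# Learning Structured Tasks In-Context: The Task-Diversity Threshold Is a Hilbert Function

Claude

*Autonomous unpublished manuscript*

## Abstract

How many pre-training tasks does a transformer need before it solves new tasks of the same kind? For one linear attention layer and tasks in a subspace, the known threshold is the dimension of the subspace. We determine the long-context threshold for wide attention networks of every depth, linear or softmax, and for nonlinear task families. At depth $\ell$, it equals a Hilbert function of the family in degree $(3^\ell-1)/2$. With even one task fewer, exact generalization fails almost surely, because finite context regularizes the network toward memorization. The same analysis shows that depth limits extrapolation. A network pre-trained on enough $s$-sparse or rank-$s$ tasks solves unstructured tasks if and only if $3^\ell\le 2s+1$.

## 1 Introduction

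A transformer pre-trained on few regression tasks memorizes them. With enough tasks it acquires in-context learning (ICL) and solves new ones [1]. Takanami, Takahashi and Kabashima [2] showed that task structure controls this transition. In their replica analysis of one linear attention layer, it occurs when the number of tasks reaches the rank of the task family. They also found that finite context acts as a regularizer, and that specialization costs robustness.

Rank, however, cannot describe most kinds of structure. Sparse vectors, low-rank matrices and the outputs of a nonlinear generator typically span the whole space. The analysis is also tied to one linear layer. The softmax experiments of [2] show no sharp transition, and the authors expect one to be most visible at long contexts.

In this work, we solve the long-context problem at every depth, with all weights free. We keep the order of limits that [2] identified as essential: train at finite context length first, then let that length grow.

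The core of the analysis is a description of the predictor that training selects. It fits the pre-training tasks and is as flat as possible around each of them (Section 4). Such a predictor generalizes only when every fit must do so, which places the threshold exactly at a Hilbert function (Section 5). Depth lets the network exploit equations of higher degree, and this shrinks the set of tasks it solves (Section 6). Softmax attention has the same thresholds (Section 7).

## 2 Related Work

**Task Diversity.** Lu et al. [3] found the transition for one linear layer and isotropic tasks, and [2] treats low-rank tasks. Later work covers nonlinear targets [4, 5] and kernel models of memorization [6]. Bordelon et al. [7] analyze deep linear attention trained on fresh tasks. Our thresholds hold at finite dimension, at every depth, and for nonlinear families.

**Task Structure.** Kwon et al. [8] show that one linear layer trained on a union of subspaces generalizes to their span. Theorem 4 places this as the degree-one case of a general rule. Shi et al. [9] study the sample efficiency gained from shared low-dimensional structure.

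**Techniques.** Linear attention is known to compute polynomials whose degree triples with each layer [10, 11]. Softmax attention acts linearly on Gaussian token distributions [12, 13]. Input noise acts as a derivative penalty [14]. Our expansion of the loss is of Bhattacharyya type [15], and its limit is a layered least-squares problem [16]. Hilbert functions appear in learning as ranks of lifted data matrices [17], and finite-degree closures are studied in [18].

## 3 Model

### 3.1 Pretraining Phase

A task is a vector $w\in\mathbb R^D$. Its context consists of $L$ independent tokens $z_l=(x_l,y_l)$, where $x_l\sim N(0,I_D)$ and $y_l=w\cdot x_l+\sigma\epsilon_l$. The noise is standard normal and $\sigma>0$. The network must predict $w\cdot x$ for an independent query $x\sim N(0,I_D)$.

The pool $\mathcal W_0=\{w^1,\dots,w^{M_0}\}$ has frequencies $a_\mu>0$ that sum to one. Pre-training globally minimizes
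$$\mathcal L_L=\sum_\mu a_\mu\,\mathbb E(\hat y-w^\mu\cdot x)^2 .$$
The expectation is over fresh prompts, so tasks are limited but prompts are not.

### 3.2 Evaluation Protocol

For a task law $\nu$ with finite moments of all orders, $\mathcal E_\nu$ is the same squared error with $w\sim\nu$, conditional on the pool. Following [2], we consider three choices.

- **Task memorization (TM):** $\nu$ is the weighted pool.
- **In-distribution generalization (IDG):** $\nu$ is the law $\pi$ of the task family.
- **Out-of-distribution generalization (ODG):** $\nu=N(0,I_D)$.

Unless stated otherwise, limits are $L\to\infty$ after training, with everything else fixed.

### 3.3 Attention Architecture

The tokens $z_l$ and the query token $(x,0)$ are embedded linearly in $\mathbb R^N$. Each of $\ell$ layers updates every token $u$ by
$$u\leftarrow u+\sum_a V_a\sum_{l=1}^L\omega_l(R_au)\,u_l ,$$
where $u_l$ are the current context tokens. Linear attention has $\omega_l(q)=q\cdot u_l/L$. Softmax attention has $\omega_l(q)=e^{q\cdot u_l}/\sum_m e^{q\cdot u_m}$. The prediction is a linear function of the final query token.

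Put
$$k=\frac{3^\ell-1}{2},\qquad G=\frac1L\sum_l z_lz_l^\top=\begin{pmatrix}\Sigma&b\\ b^\top&\tau\end{pmatrix}.$$
Let $\mathcal P$ be the space of polynomials of degree at most $k$ in $G$. We assume that the network is *wide*: its width is at least $N_0=(D+1)\dim\mathcal P$, and each layer has at least $2N_0$ heads. Sections 4–6 concern linear attention.

**Lemma 1 (Function Class).** *Wide linear attention computes exactly the predictors $\hat y=x^\top F(G)$ with $F\in\mathcal P^D$.*

The proof is in Appendix A. Under task $w$, the mean of $G$ is
$$\Theta_w=T_wT_w^\top=\begin{pmatrix}I&w\\ w^\top&|w|^2+\sigma^2\end{pmatrix},\qquad T_w=\begin{pmatrix}I&0\\ w^\top&\sigma\end{pmatrix}.$$
Write $F[w]=F(\Theta_w)$, and say that $F$ *solves* $w$ if $F[w]=w$. The map $F=b$ solves every task, so a generalizing solution is always available.

### 3.4 Task Families

Let $\mathcal V$ be the smallest real algebraic set with $\pi(\mathcal V)=1$, and let $d=\dim\mathcal V$. Assume $\mathbb E_\pi e^{c|w|}<\infty$ for some $c>0$.

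Call $\pi$ *irreducible* if every polynomial vanishes with probability zero or one. Every real-analytic image of a Gaussian vector is irreducible, including the low-rank model of [2]. We use two settings.

- **(U)** The law $\pi$ is irreducible with $d\ge2$. The tasks are independent draws from $\pi$, with uniform frequencies.
- **(M)** The law $\pi$ is a finite mixture of irreducible laws of positive dimension. The pool has a prescribed positive number of independent draws from each component. The frequencies are drawn, independently of the tasks, from a density on the simplex. They may be arbitrarily close to uniform.

Define
$$\mathcal H=\{\,w\mapsto p(w,|w|^2)\ \text{restricted to }\mathcal V:\ \deg p\le k\,\},\qquad h=\dim\mathcal H .$$
Thus $h$ is the affine Hilbert function, in degree $k$, of the lifted family $\{(w,|w|^2):w\in\mathcal V\}$. The pool is *determining* if no nonzero element of $\mathcal H$ vanishes on it.

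## 4 Finite Context Induces a Hierarchy of Regularizers

Expand a predictor around a task:
$$F\big(T_w(I+\Delta)T_w^\top\big)=\sum_{j=0}^kF_{w,j}(\Delta),$$
with $F_{w,j}$ homogeneous of degree $j$. Let $\Xi$ be the centered symmetric Gaussian matrix with $\operatorname{Var}\operatorname{tr}(A\Xi)=2\|A\|_F^2$ for symmetric $A$.

For a form $\phi$ of degree $j$, let $\|\phi\|_j$ be the $L^2$ distance from $\phi(\Xi)$ to the polynomials in $\Xi$ of lower degree. Summing over output coordinates, set
$$Q_j(F)=\sum_\mu a_\mu\|F_{w^\mu,j}\|_j^2,\qquad \mathcal Q(U)=\min\{Q_1(F):F\text{ solves every }w\in U\}.$$

**Theorem 1 (Effective Objective).** *Fix any pool and frequencies. For large $L$, all global minimizers compute the same map $F_L$, and $F_L\to F_\infty$. The limit is obtained by minimizing $Q_1$ among the maps that solve the pool, then $Q_2$ among those minimizers, and so on up to $Q_k$. Moreover,*
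$$\mathcal E_\nu\to\mathbb E_\nu|F_\infty[w]-w|^2,\qquad L\,\mathcal E_{\rm TM}\to\mathcal Q(\mathcal W_0).$$

The proof is in Appendix B.

**The Leading Regularizer.** Use the coordinates $\Sigma$, $\hat w=\Sigma^{-1}b$ and $v=\tau-b^\top\Sigma^{-1}b$. To first order they change by $\Delta_{11}$, $\sigma\Delta_{12}$ and $\sigma^2\Delta_{22}$. Hence, for scalar $f$,
$$|df|_w^2:=\|f_{w,1}\|_1^2=2\|\partial_\Sigma f\|_F^2+\sigma^2|\partial_{\hat w}f|^2+2\sigma^4(\partial_vf)^2. \tag{1}$$
Here $\partial_{\hat w}f$ is the gradient of $w\mapsto f[w]$. If $f$ depends on $b$ alone, this becomes
$$|df|_w^2=(|w|^2+\sigma^2)|\nabla f|^2+(w\cdot\nabla f)^2. \tag{2}$$
For $F=Wb$, the first term is the implicit ridge penalty of [2].

**A Bias Toward Memorization.** An in-context learner must change its answer when the task changes. Equation (1) charges it for that change. A predictor that is locally constant around each stored task pays nothing.

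## 5 Phase Transition at the Hilbert Function

### 5.1 The Exact Threshold

**Theorem 2 (Task-Diversity Threshold).** *The following hold almost surely.*

*(a) In setting (U), at every depth,*
$$\lim_{L\to\infty}\mathcal E_{\rm IDG}=0\iff M_0\ge h .$$

*(b) In setting (M), for $\ell\ge2$, the limit is zero if and only if the pool is determining. In particular, it is positive whenever $M_0<h$.*

The proof is in Appendix C. Sufficiency follows from interpolation, but necessity does not follow from counting. Below $h$ the generalizing solutions still fit the pool, and we must prove that training rejects all of them.

### 5.2 Examples

Suppose $\mathcal V$ is a cone, and let $H_j$ be the dimension of the degree-$j$ forms restricted to it. The degree-$j$ part of $\mathcal H$ consists of all such forms when $j\le k$. When $k<j\le2k$, it consists of $|w|^{2(j-k)}$ times the forms of degree $2k-j$. Therefore
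$$h=H_k+2\sum_{j<k}H_j. \tag{3}$$

| Family | $H_j$ for $j\ge1$ | Growth of $h$ at fixed depth |
|---|---|---|
| Subspace of dimension $r$ | $\binom{r+j-1}{j}$ | $r^k/k!$ |
| Rank-one $m\times m$ matrices, $D=m^2$ | $\binom{m+j-1}{j}^2$ | $D^k/(k!)^2$ |
| $s$-sparse vectors | $\sum_{i=1}^s\binom Di\binom{j-1}{i-1}$ | order $D^{\min(s,k)}$ |

For a subspace and one layer, $h=r+2$, in agreement with the transition of [2]. For $r=8$, depths one, two and three need exactly $10$, $660$ and $329{,}460$ tasks.

For large $k$, the Hilbert function is a polynomial of degree $d$ in $k$. Each additional layer therefore multiplies the threshold by a factor tending to $3^d$.

### 5.3 Size of the Error

For normalized low-rank tasks, the failure below the threshold remains macroscopic in high dimension.

**Theorem 3 (Error Below the Threshold).** *Fix $\ell\ge2$ and $\sigma$. In setting (U), let $\pi$ be uniform on the unit sphere of an $r$-dimensional subspace. If $r\to\infty$ and $M_0/h\to\psi\in(0,1)$, then*
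$$\liminf_{r\to\infty}\ \mathbb E\Big[\lim_{L\to\infty}\mathcal E_{\rm IDG}\Big]\ \ge\ \Big(\frac{\sigma^2}{k(1+\sigma^2)}\Big)^2(1-\psi).$$

The proof is in Appendix D.

## 6 Trade-offs from Depth

### 6.1 Which Unseen Tasks Are Solved

Let $\mathrm{cl}_k\mathcal V$ be the set of tasks satisfying every equation $p(w,|w|^2)=0$, with $\deg p\le k$, that holds on $\mathcal V$.

**Theorem 4 (Specialization and Robustness).** *Suppose the pool is determining.*

*(a) If $\nu$ is supported on $\mathrm{cl}_k\mathcal V$, then $\mathcal E_\nu\to0$.*

*(b) Assume (U) or (M), and $\ell\ge2$. Let $U\supseteq\mathcal V$ be a subspace with standard Gaussian law $\nu_U$. Almost surely,*
$$\begin{aligned}\mathrm{cl}_k\mathcal V=U&\ \Longrightarrow\ \lim\mathcal E_{\nu_U}=0\ \text{ and }\ \lim L\,\mathcal E_{\rm TM}=\sigma^2\dim U,\\ \mathrm{cl}_k\mathcal V\ne U&\ \Longrightarrow\ \lim\mathcal E_{\nu_U}>0\ \text{ and }\ \lim L\,\mathcal E_{\rm TM}<\sigma^2\dim U.\end{aligned}$$

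The value $\sigma^2\dim U/L$ is the asymptotic error of least squares on $U$. The network beats it on the training tasks exactly when it stops solving $U$.

**Corollary.** *Let the tasks be Gaussian on a random support of size $1\le s<D$, in setting (M), or Gaussian matrix products of rank $1\le s<m$, in setting (U). With a determining pool, almost surely*
$$\mathcal E_{\rm ODG}\to0\iff 3^\ell\le2s+1 .$$

Indeed, the grading used for (3) shows that $\mathrm{cl}_k\mathcal V=\mathbb R^D$ exactly when no nonzero form of degree at most $k$ vanishes on $\mathcal V$. The equations of lowest degree are squarefree monomials or minors, of degree $s+1$.

In exchange for this loss of robustness, depth lets the network reach the dimension of the family.

**Theorem 5 (Gain from Depth).** *In setting (U), the limit*
$$d_\ell=\lim_{M_0\to\infty}\ \lim_{L\to\infty}L\,\mathcal E_{\rm IDG}/\sigma^2$$
*exists almost surely. It is nonincreasing in $\ell$ and converges to $d$.*

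Both theorems are proved in Appendix E.

### 6.2 Implications for Pre-training Strategy

Depth and task diversity must grow together. A pool that suffices for a shallow network can be memorized by a deeper one.

More tasks from the same family do not restore robustness. Once the network can express an equation of the family, robustness requires tasks that violate that equation.

## 7 Softmax Attention

For softmax attention, we minimize $\mathcal L_L$ over weights with entries in $[-K,K]$.

**Theorem 6 (Softmax Thresholds).** *Almost surely there is $K_0$, independent of $L$ but depending on the pool, with the following property. For every $K\ge K_0$ and every choice of global minimizers, the conclusions on generalization error in Theorem 2, Theorem 4 and the Corollary hold for wide softmax attention. A positive limit is replaced by a positive lower limit.*

The proof is in Appendix F. In particular, one wide softmax layer has a sharp transition at $M_0=r+2$ on rank-$r$ tasks, for $r\ge2$. This is the kind of long-context transition anticipated in [2].

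## 8 Conclusion

Finite context drives attention toward the flattest predictor that fits its tasks. Exact generalization begins when the pool determines the relevant polynomials on the task family. The resulting threshold is a Hilbert function, and the rank threshold is its degree-one case.

The results concern global minimizers of wide, attention-only networks, with noisy labels and unlimited prompts. For general families we prove that the error below the threshold is positive, but we do not bound its size. Narrow networks and training dynamics are not covered.

# Supplementary Materials

## A Proof of Lemma 1

After $j$ layers, the token that began as $z$ equals $A_j(G)z$, where $A_0$ is constant and
$$A_{j+1}=A_j+\sum_aV_aA_jGA_j^\top R_aA_j .$$
So $\deg A_j\le k_j$, where $k_0=0$ and $k_{j+1}=3k_j+1$. This gives $k_\ell=k$.

Conversely, suppose that after $j$ layers there is a channel holding $m(G)z_i$ for every coordinate $i$ and every monomial $m$ of degree at most $k_j$. Take a rank-one head with value $m_1z_a$, key $m_2z_b$ and query $m_3z_i$. It writes $m_1m_2m_3G_{ab}z_i$ into an unused channel.

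Every nonconstant monomial of degree at most $3k_j+1$ factors in this way. By induction, $N_0$ channels and $N_0$ heads per layer produce all monomials up to degree $k$. The readout then gives any $x^\top F(G)$. ∎

## B Proof of Theorem 1

By Lemma 1, we minimize $\sum_\mu a_\mu\mathbb E|F(G)-w^\mu|^2$ over $\mathcal P^D$.

### B.1 An Orthogonal Expansion of the Loss

Let $(\mathsf T_Lf)(\Theta)=\mathbb Ef(G)$ when the tokens are $N(0,\Theta)$. By Wick's formula, $\mathsf T_L$ preserves forms of each degree and equals $I+O(1/L)$. It is therefore invertible for large $L$. It commutes with the substitutions $G\mapsto TGT^\top$.

For a form $\phi$ of degree $j$, let $U_\phi=\mathsf T_L^{-1}[\phi(\cdot-I)]$. Let $S$ be the Gram matrix of standard normal tokens. Exponential tilting gives, for small symmetric $A$,
$$\mathbb E\big[U_\phi(S)e^{\operatorname{tr}AS}\big]=\mathbb E\big[e^{\operatorname{tr}AS}\big]\,\phi\big((I-2A/L)^{-1}-I\big)=O(\|A\|^j).$$
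Hence $U_\phi(S)$ is orthogonal to every polynomial in $S$ of degree below $j$.

The polynomial $U_\phi$ has degree $j$ and leading form $\phi+O(1/L)$. The moments of $\sqrt L(S-I)$ converge to those of the nondegenerate Gaussian $\Xi$. It follows that
$$\|\phi\|_{j,L}^2:=L^j\,\mathbb EU_\phi(S)^2\to\|\phi\|_j^2 .$$

Write $\bar F=\mathsf T_LF$. Under task $w$ we have $G=T_wST_w^\top$, so $F(G)=\sum_jU_{\bar F_{w,j}}(S)$. Orthogonality yields
$$\mathbb E|F(G)-w|^2=|\bar F[w]-w|^2+\sum_{j=1}^kL^{-j}\|\bar F_{w,j}\|_{j,L}^2. \tag{4}$$

### B.2 Convergence of the Minimizer

Let $J_j\bar F=(\bar F_{w^\mu,j})_\mu$. Put $t_0=(w^\mu)_\mu$ and $t_j=0$ for $j\ge1$. Absorbing the frequencies into the norms, the loss is
$$\sum_{j=0}^kL^{-j}\|J_j\bar F-t_j\|_{j,L}^2 .$$

Let $\mathcal K_j=\bigcap_{i<j}\ker J_i$, with $\mathcal K_0=\mathcal P^D$. A polynomial is determined by its Taylor expansion at one point, so $\mathcal K_{k+1}=0$ and the minimizer is unique. Choose complements $\mathcal K_j=W_j\oplus\mathcal K_{j+1}$.

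Test the normal equations against $P\in W_j$ and multiply by $L^j$. The terms with index below $j$ vanish. The resulting square linear system converges to
$$\langle J_j\bar F-t_j,\,J_jP\rangle_j=0\qquad(P\in W_j,\ 0\le j\le k). \tag{5}$$

This system is nonsingular. Indeed, if a solution of its homogeneous version lies in $\mathcal K_j$, then $J_j\bar F\in J_jW_j$, so the $j$th equation places it in $\mathcal K_{j+1}$.

Equations (5) are the optimality conditions of the successive minimizations in the theorem. The first minimum is zero, because $F=b$ solves the pool. Thus $\bar F_L\to F_\infty$, and so $F_L\to F_\infty$.

The residual $J_0\bar F_L-t_0$ lies in $J_0W_0$. The normal equations for $j=0$ therefore give
$$\bar F_L[w^\mu]-w^\mu=O(1/L). \tag{6}$$
Both error limits now follow from (4). ∎

## C Proof of Theorem 2

Let $\mathcal I=\{f\in\mathcal P:f[w]=0\text{ on }\mathcal V\}$, so that $\mathcal H=\mathcal P/\mathcal I$.

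### C.1 Sufficiency and a Criterion for Failure

If the pool is determining, the coordinates of $F_\infty-b$ lie in $\mathcal I$. Hence $F_\infty$ solves $\mathcal V$.

In setting (U), a nonzero element of $\mathcal H$ that vanishes on the previous tasks almost surely does not vanish on the next. The pool is therefore determining exactly when $M_0\ge h$.

For the converse, it suffices to prove
$$\mathcal Q(\mathcal W_0)<\mathcal Q(\mathcal V). \tag{7}$$
Then $F_\infty$ does not solve $\mathcal V$, and the polynomial $F_\infty[w]-w$ has positive $L^2(\pi)$ norm.

The problem separates over output coordinates. Let $\alpha_i$ be the minimum of $\sum_\mu a_\mu|d(b_i-g)|^2_{w^\mu}$ over $g\in\mathcal I$. Let $\alpha_i'\le\alpha_i$ be the minimum over all $g\in\mathcal P$ that vanish on the pool. We need $\alpha_i'<\alpha_i$ for one $i$.

### C.2 Uniform Frequencies

Let $M_0<h$. We first prove the strict inequality on an open set of pools.

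Choose a nonsingular point $w_0\in\mathcal V$ and a coordinate $i$ with nonzero tangential derivative there. If $g\in\mathcal I$, then $b_i-g$ agrees with $w_i$ on $\mathcal V$. By (1), there are $c>0$ and a bounded nonsingular neighborhood $O\subset\mathcal V$ of $w_0$ such that
$$|d(b_i-g)|_w^2\ge2c\qquad(w\in O,\ g\in\mathcal I).$$
For every $p\in\mathcal P$ near $b_i-(w_0)_i$, we instead have $|d(b_i-p)|_w^2<c$ on $O$. After shrinking $O$ if necessary, the set $Z_p=\{w\in O:p[w]=0\}$ is a nonempty manifold of dimension $d-1$.

We use Bertini's theorem in the following form [19, Proposition 18.10]. *If an irreducible complex projective variety of dimension at least two spans its ambient space, then a general hyperplane section is irreducible and spans the hyperplane.*

The space $\mathcal H$ contains the constants and the coordinates. A basis of it thus embeds $\mathcal V$ in $\mathbb P^{h-1}$. The complex Zariski closure of the image is irreducible, has dimension $d$, and spans $\mathbb P^{h-1}$.

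Open sets of real hyperplanes are Zariski dense, so we may choose $p$ as above to be general. The real $(d-1)$-manifold $Z_p$ is then Zariski dense in the irreducible section. Consequently, evaluations at its points span a space of dimension $h-1$.

Choose $M_0$ points of $Z_p$ with independent evaluations. By independence, each nearby pool is annihilated by some $p'$ near $p$. Hence $\alpha_i'<c<\alpha_i$ on a nonempty open subset of $O^{M_0}$. That subset is Zariski dense in $\mathcal V^{M_0}$.

We now pass to almost every pool. The constraints and quadratic forms defining $\alpha_i$ and $\alpha_i'$ depend polynomially on the pool. Where their ranks take the generic values, Cramer's rule expresses both minima as rational functions. Their difference is not identically zero on $\mathcal V^{M_0}$. By irreducibility and Fubini's theorem, it is nonzero almost surely. This proves (7).

### C.3 Mixtures

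Suppose the pool is not determining. Then some $g_0\in\mathcal P$ vanishes on the pool but not on the variety $\mathcal V'$ of one mixture component. Label a task drawn from that component as $w^1$. There are finitely many choices, so we may treat each one separately.

Condition on the other tasks. Let $K'$ consist of the restrictions to $\mathcal V'$ of those $g\in\mathcal P$ that vanish on them. If $\dim K'\le1$, then almost surely no nonzero element of $K'$ vanishes at $w^1$. So $\dim K'\ge2$.

Choose $p,q$ that vanish on the other tasks and are independent on $\mathcal V'$. The ratio $p/q$ is nonconstant on $\mathcal V'$, so its tangential derivative at $w^1$ is almost surely nonzero. Thus
$$g=q[w^1]\,p-p[w^1]\,q$$
vanishes on the pool and has nonzero derivative along $\mathcal V'$ at $w^1$.

Let $\mathcal N$ be the space of differentials at $\Theta_{w^1}$ of elements of $\mathcal I$. Let $\mathcal N'$ be the corresponding space for polynomials that vanish on the pool. We have shown that $\mathcal N\subsetneq\mathcal N'$.

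Since $k\ge2$, the space $\mathcal I$ contains $\tau-|b|^2-\sigma^2$ and the entries of $\Sigma-I$. So $\mathcal N$ and the $db_i$ span the whole cotangent space. Some $db_i$ is therefore not orthogonal to $\mathcal N'\cap\mathcal N^\perp$, which gives
$$\operatorname{dist}(db_i,\mathcal N')<\operatorname{dist}(db_i,\mathcal N).$$

As $a_1\to1$, the minima $\alpha_i'$ and $\alpha_i$ converge to the squares of these distances. The lower bounds follow by dropping the other tasks, and the upper bounds by fixing a minimizer at $w^1$.

For a fixed pool, both minima are rational in the positive frequencies. They therefore differ for almost all frequencies, which proves (7). ∎

## D Proof of Theorem 3

Here $\mathcal H$ consists of the spherical harmonics of degree $j\le k$, with eigenvalues $\lambda_j=j(j+r-2)$. Norms are in $L^2(\pi)$. Let $\mathcal D(f)=\mathbb E_\pi|\nabla_{\mathcal V}f|^2$, and let $\hat{\mathcal D}$ be its pool average. We use the same symbols for the associated bilinear forms.

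### D.1 Concentration of the Regularizer

Let $\varphi$ be the vector of an orthonormal basis of harmonics. By symmetry, $|\varphi(w)|^2=h$. In any unit tangent direction, the squared derivatives of the degree-$j$ basis functions average to $\lambda_j/(r-1)$. Cauchy–Schwarz gives
$$|\nabla_{\mathcal V}f(w)|^2\le\frac{h}{r-1}\,\mathcal D(f).$$

We use the matrix Chernoff bounds [20]. *If $A$ is the average of $M$ independent positive semidefinite $n\times n$ matrices with mean $I$ and norm at most $R$, then*
$$P(\|A-I\|>\epsilon)\le2ne^{-\epsilon^2M/3R}\quad(\epsilon\le1),\qquad P(\|A\|\ge t)\le n(e/t)^{tM/R}\quad(t\ge e).$$
With probability tending to one, it follows that $\hat{\mathcal D}=(1+o(1))\mathcal D$ uniformly on $\mathcal H$. Also, the pool average of $f^2$ is uniformly $O(\log h)\|f\|^2$.

Write $f=\sum_jf_j$ in harmonics. Let $P_f$ be its harmonic extension, evaluated at the projection of $b$ on the task subspace. Its radial derivative $\sum_jjf_j$ has squared norm at most $k\mathcal D(f)/(r-1)$. By (2),
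$$Q_1(P_f)\le(1+\sigma^2+o(1))\,\lambda_k\|f\|^2. \tag{8}$$

### D.2 Comparison with a Generalizing Solution

Let $\Pi$ project on the task subspace, and put $R(w)=\frac12(3-|\Pi w|^2)\Pi w$. On the sphere, $R$ is the identity and its Jacobian $R'$ is the tangent projection. The map
$$F_*=R(b)-R'(b)(\Sigma-I)b$$
has degree $4\le k$, solves $\mathcal V$, and has differential $R'(w)\,d\hat w$.

Let $u(w)=w$. Let $g$ be the coordinatewise $L^2$ projection of $u$ on the elements of $\mathcal H$ that vanish on the pool. Suppose $P\in\mathcal P^D$ vanishes on the pool and has restriction $f$ to $\mathcal V$. Optimality gives $Q_1(F_\infty,P)=0$, so
$$Q_1(F_*-F_\infty,P)=\sigma^2\hat{\mathcal D}(u,f)=\sigma^2\lambda_1\big(\langle g,f\rangle+o(1)\|f\|\big).$$

Put $\Gamma=Q_1(F_*-F_\infty)$ and $\delta=u-F_\infty[\cdot]$. First take $P=P_g$ and apply Cauchy–Schwarz with (8). Then take $P=F_*-F_\infty$. Since $\lambda_k/\lambda_1\to k$ and $\|g\|\le1$, we obtain
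$$\frac{\sigma^4\lambda_1}{k(1+\sigma^2)}\big(\|g\|-o(1)\big)_+^2\ \le\ \Gamma\ \le\ \sigma^2\lambda_1\|\delta\|\big(\|g\|+o(1)\big).$$
Therefore
$$\|\delta\|\ge\frac{\sigma^2}{k(1+\sigma^2)}\|g\|-o(1).$$
As $\lim_L\mathcal E_{\rm IDG}=\|\delta\|^2$, it remains to show that $\mathbb E\|g\|^2\to1-\psi$.

### D.3 Size of the Projection

Let $\Pi_m$ project on the elements of $\mathcal H$ that vanish at the first $m$ tasks. Put $g_m=\Pi_mu$ and $\kappa_m(w)=|\Pi_m\varphi(w)|^2$. Then
$$\|g_{m+1}\|^2=\|g_m\|^2-\frac{|g_m(w^{m+1})|^2}{\kappa_m(w^{m+1})}.$$

The function $\kappa_m/h$ has mean $1-m/h$. It is $O(1)$-Lipschitz by the identities in D.1. By Lévy's concentration inequality on the sphere, it lies within $r^{-1/4}$ of its mean except with probability $O(e^{-c\sqrt r})$.

The exceptional event is negligible, because the decrement is at most $\|g_m\|^2$ and $|g_m(w)|^2\le h\|g_m\|^2$. Thus, uniformly for $m<M_0$,
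$$\mathbb E\|g_{m+1}\|^2=\Big(1-\frac{1+o(1)}{h-m}\Big)\mathbb E\|g_m\|^2 .$$
Multiplying these relations gives $\mathbb E\|g\|^2\to1-\psi$. ∎

## E Proofs of Theorems 4 and 5

### E.1 Proof of Theorem 4

The coordinates of $F_\infty-b$ lie in $\mathcal I$, so they vanish on $\mathrm{cl}_k\mathcal V$. This proves (a).

By (1), any map that solves $U$ has $Q_1\ge\sigma^2\dim U$. Let $\Pi_U$ be the orthogonal projection on $U$. The map $F_U=\Pi_U(2I-\Sigma)b$ solves $U$ and has differential $\Pi_U\,d\hat w$. Hence
$$\mathcal Q(U)=\sigma^2\dim U .$$
If $\mathrm{cl}_k\mathcal V=U$, then solving the pool is equivalent to solving $U$. This gives the first case of (b).

Otherwise, some $g(w)=p(w,|w|^2)$ with $\deg p\le k$ vanishes on $\mathcal V$ but not on $U$. Choose one whose restriction to $U$ has least degree. That restriction is nonconstant, so $\partial_eg$ is nonzero on $U$ for some $e\in U$. This class of functions is closed under differentiation. By minimality, $\partial_eg$ does not vanish identically on $\mathcal V$.

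It follows that $\sum_\mu a_\mu\partial_eg(w^\mu)\ne0$ almost surely. In setting (U), the sum is a polynomial in the pool that is nonzero somewhere on the diagonal. In setting (M), some summand is nonzero and the frequencies have a density.

The map $F_U+t\,e\,p(b,\tau-\sigma^2)$ solves the pool. Its value of $Q_1$ is
$$\sigma^2\dim U+2t\sigma^2\sum_\mu a_\mu\partial_eg(w^\mu)+O(t^2).$$
A small $t$ of the right sign gives
$$\mathcal Q(\mathcal W_0)<\mathcal Q(U). \tag{9}$$
Theorem 1 now gives the second case. ∎

### E.2 Proof of Theorem 5

Let $Q_1^\pi$ be $Q_1$ with the pool replaced by $\pi$. For a determining pool, (6) makes the squared bias under $\pi$ of order $L^{-2}$. So (4) gives $L\mathcal E_{\rm IDG}\to Q_1^\pi(F_\infty)$.

As $M_0\to\infty$, the law of large numbers gives $Q_1\to Q_1^\pi$. Almost surely $Q_1$ vanishes on the kernel of $Q_1^\pi$, so $Q_1=(1+o(1))Q_1^\pi$ uniformly. Therefore
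$$\sigma^2d_\ell=\min\{Q_1^\pi(F):F\text{ solves }\mathcal V\}.$$
This minimum is nonincreasing in depth. It is at least $\sigma^2d$ by (1).

Let $g_1,\dots,g_m$ generate the ideal of $\mathcal V$. Their gradients span the normal space $\pi$-almost everywhere, and $\nabla(qg_j)=q\nabla g_j$ on $\mathcal V$.

Suppose a field $\zeta\in L^2(\pi;\mathbb R^D)$ is orthogonal to $q\nabla g_j$ for every polynomial $q$ and every $j$. The signed measure $(\zeta\cdot\nabla g_j)\pi$ has an exponential moment and all its polynomial moments vanish, so it is zero. Thus $\zeta$ is tangent. The gradients of elements of the ideal are therefore dense among the normal fields.

Hence there are polynomial maps $\phi$, equal to the identity on $\mathcal V$, whose Jacobians approach the tangent projection in $L^2(\pi)$. The map $\phi((2I-\Sigma)b)$ is available at some finite depth. Its value of $Q_1^\pi$ is $\sigma^2\mathbb E_\pi\|\nabla\phi\|_F^2$, which approaches $\sigma^2d$. ∎

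## F Proof of Theorem 6

For weights $\theta$, let $F_\theta\in\mathcal P^D$ be the map computed by *linear* attention with those weights. We prove three statements about the softmax network.

1. If $\theta_L\to\theta$, then $\mathcal E_\nu(\theta_L)\to\mathbb E_\nu|F_\theta[w]-w|^2$.
2. If $\theta_L\to\theta$, then $\liminf L\,\mathcal L_L(\theta_L)\ge Q_1(F_\theta)$.
3. For each $\epsilon>0$, some fixed weights satisfy $\limsup L\,\mathcal L_L\le\mathcal Q(\mathcal W_0)+\epsilon$.

The first two also hold along subsequences. Together, the three imply the theorem, as follows.

Choose $K_0$ to contain the weights in statement 3. For every limit point $\theta$ of minimizers, $F_\theta$ then solves the pool and has $Q_1(F_\theta)\le\mathcal Q(\mathcal W_0)+\epsilon$. If the pool is determining, $F_\theta$ solves $\mathrm{cl}_k\mathcal V$. In the failure cases, take $\epsilon$ below the gap in (7) or (9). Then $F_\theta$ cannot solve $\mathcal V$ or $U$, respectively. Statement 1 and compactness of the weight set finish the argument.

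### F.1 The Long-Context Limit

Write $z_l=T\xi_l$, where the $\xi_l$ have standard Gaussian law $\gamma$ and empirical law $\hat\gamma$. Define
$$\Omega=\Big\{\int e^{|\xi|^2/8}d\hat\gamma\le1+\int e^{|\xi|^2/8}d\gamma\Big\}.$$
The integrand has a finite third moment, so $P(\Omega^c)=O(L^{-3/2})$. Almost surely, $\Omega$ holds eventually and $\hat\gamma\to\gamma$ weakly.

At each layer the context tokens are $\phi(\xi_l)$ for a map $\phi$, and the query is $\phi(T^{-1}(x,0))$. Let $\langle\cdot\rangle_q$ denote the average under $\hat\gamma$ tilted by $e^{q\cdot\phi}$. The next layer has
$$\phi_+(\xi)=\phi(\xi)+\sum_aV_a\langle\phi\rangle_{R_a\phi(\xi)} .$$

Suppose $|\phi(\xi)|\le A(1+|\xi|)$. On $\Omega$, Young's inequality in the numerator and Jensen's inequality in the denominator give
$$\langle e^{|\xi|^2/16}\rangle_q\le e^{C(1+A|q|)^2},\qquad\text{hence}\qquad\langle|\xi|^p\rangle_q\le C_p(1+A|q|)^p. \tag{10}$$
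Thus $|\phi_+(\xi)|\le C(1+A)^3(1+|\xi|)$.

For a derivative with respect to $T$, we have
$$\partial\langle\phi\rangle_q=\langle\partial\phi\rangle_q+\operatorname{Cov}_q(\phi,\ \partial q\cdot\phi+q\cdot\partial\phi).$$
By induction, these derivatives have polynomial growth, uniformly in $L$. For bounded $q$, all the integrands are uniformly integrable on $\Omega$. We may therefore pass to $\gamma$ layer by layer, both in the maps and in their derivatives.

Under $\gamma$, a linear map $\phi=B\xi$ has $\langle\phi\rangle_q=BB^\top q$. This is the linear attention update. Hence, almost surely,
$$\hat y\to x^\top F_\theta(TT^\top), \tag{11}$$
together with first derivatives in $T$, uniformly for $\theta$, invertible $T$ and $x$ in compact sets.

For $T=T_w$, we have $|\hat y|\le C(1+|w|)^C(1+|x|)$ on $\Omega$. We always have $|\hat y|\le C(|x|+\max_l|z_l|)$, and the moments of this bound grow only as powers of $\log L$. Dominated convergence on $\Omega$ and Hölder's inequality on $\Omega^c$ prove statement 1.

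### F.2 The Lower Bound

We use the argument of Chapman and Robbins [21]. Fix a pool task $w$, a query $x$ and a symmetric matrix $\Delta$. Let $Y_L$ and $Y_L'$ be the values of $\sqrt L(\hat y-w\cdot x)$ at $T=T_w$ and at $T=T_w(I+\Delta/\sqrt L)^{1/2}$, using the same $\xi_l$. By (11),
$$Y_L'-Y_L\to m:=x\cdot(F_\theta)_{w,1}(\Delta).$$

The $\chi^2$ divergence between the two context laws is
$$\chi_L^2=\det(I-\Delta^2/L)^{-L/2}-1\ \to\ e^{\|\Delta\|_F^2/2}-1 .$$
If $c_B$ clips to $[-B,B]$, then Cauchy–Schwarz gives
$$|\mathbb Ec_B(Y_L')-\mathbb Ec_B(Y_L)|^2\le\chi_L^2\,\mathbb EY_L^2 .$$

Suppose $\liminf\mathbb EY_L^2$ is finite, and pass to a subsequence attaining it. Then $Y_L$ is tight. Letting $L\to\infty$ and then $B\to\infty$, we obtain
$$m^2\le\big(e^{\|\Delta\|_F^2/2}-1\big)\liminf\mathbb EY_L^2 .$$

Scale $\Delta$ to zero and optimize its direction. This gives $\liminf\mathbb EY_L^2\ge|d(x\cdot F_\theta)|_w^2$. Integrating over $x$ with Fatou's lemma and summing over the pool proves statement 2.

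### F.3 The Upper Bound

Realize $F_\infty$ by the construction of Appendix A. Replace each head $(V,R)$ by the two softmax heads $(V/\beta,\beta R)$ and $(-V/\beta,0)$. With $q=R\phi(\xi)$, their combined output is
$$\frac V\beta\big(\langle\phi\rangle_{\beta q}-\langle\phi\rangle_0\big)=V\int_0^1\operatorname{Cov}_{t\beta q}(\phi)\,q\,dt. \tag{12}$$

Call the resulting token maps $\phi^\beta$. On $\Omega$ they have linear growth, uniformly for $\beta\in[0,1]$. This follows from (10), using the right side of (12) when $\beta|q|\le1$ and the left side otherwise.

At $\beta=0$, the maps are linear and the prediction is $x^\top F_\infty(G^c)$, where $G^c$ is the centered Gram matrix. Since $F_\infty$ is a polynomial that solves the pool, the delta method shows that $L$ times the loss of this predictor converges to $\mathcal Q(\mathcal W_0)$.

To compare the two networks, define
$$\eta=\max_{0\le i\le3}\ \sup_u\ e^{-2|u|^2}\Big|\int\xi^{\otimes i}e^{u\cdot\xi}\,d(\hat\gamma-\gamma)\Big| .$$
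Each $u$-derivative of the integral has variance at most a polynomial in $|u|$ times $e^{2|u|^2}/L$. Sobolev's inequality therefore gives $\mathbb E\eta^2\le C/L$.

We claim that, for small $\beta$, every layer satisfies on $\Omega$
$$|\phi^\beta(\xi)-\phi^0(\xi)|\le C\beta\eta\,(1+|\xi|)^Ce^{C\beta^2|\xi|^2}, \tag{13}$$
with $C$ independent of $\beta$ and $L$. The difference is zero at the embedding. In the inductive step there are two errors to bound.

*Changing $\beta$ at the linear map $\phi^0$.* Every exponential tilt of $\gamma$ has zero third cumulant. The third cumulant of $\hat\gamma$ tilted by $e^{u\cdot\xi}$ is a rational function of the integrals appearing in $\eta$. On $\Omega$ these integrals are at most $Ce^{C|u|^2}$, and the normalizer is at least $e^{-C|u|}$. The cumulant is therefore at most $C\eta e^{C|u|^2}$. It is the derivative of the tilted covariance, so (12) changes by at most $C\beta\eta|q|^2e^{C\beta^2|q|^2}$.

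*Changing the map.* Put $\delta=\phi^\beta-\phi^0$ and differentiate (12) along $\phi^0+s\delta$. By (10), the derivative is at most
$$C(1+|\xi|)^C\Big(|\delta(\xi)|+\sup_{0\le t\le1}\langle|\delta|^2\rangle_{t\beta q}^{1/2}\Big).$$
For small $\beta$, the inductive hypothesis gives $|\delta(\xi')|^2\le C\beta^2\eta^2e^{|\xi'|^2/16}$. Applying (10) with the tilt $t\beta q$ gives a bound of the form (13). This proves the claim.

The vector $T_w^{-1}(x,0)$ is Gaussian and independent of $\eta$. So, for small $\beta$, the mean squared difference between the two predictions on $\Omega$ is at most $C\beta^2/L$. For fixed $\beta$, the loss on $\Omega^c$ is $o(1/L)$, by Hölder's inequality and the last bound in F.1. Hence
$$\limsup_{L\to\infty}L\,\mathcal L_L\le\Big(\sqrt{\mathcal Q(\mathcal W_0)}+C\beta\Big)^2 .$$
Choosing $\beta$ small proves statement 3. ∎
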